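# Nearly Optimal Learning of Pattern Languages with Repeated Variables from One Positive Example of Any Length

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A pattern is a string of constant symbols and variables, and it is *read-k* if no variable occurs in it more than $k$ times. This paper determines, up to logarithmic factors, how many membership queries are needed to learn a read-$k$ pattern of length $m$ from one positive example of length $n$. For fixed $k\ge2$, the best previous bound was $O(n^{k+1})$. We show that $O(m^k\log^3m)$ queries suffice, however long the example is, and that $O(m^k\log m)$ expected queries suffice with randomization. We also give a randomized polynomial-time algorithm that uses $O(m^k\log n)$ expected queries. Conversely, $\Omega(m^k)$ queries are necessary, even for randomized learners and a binary alphabet. For arbitrary $2\le k\le m$, the query complexity is $(\Theta(m/k))^k$ up to logarithmic factors.

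**key words:** pattern language, repeated variable, membership query, query complexity, computational learning theory

## 1. Introduction

A *pattern* in the sense of Angluin [1] is a string over constant symbols and variables. It generates a constant string when each variable is replaced, at all of its occurrences, by one non-empty constant string. For example, $x0y1x$ generates $1001110$ under $x:=10$ and $y:=1$. We call a pattern *read-k* if each variable occurs at most $k$ times. Thus $x0y1x$ is read-2, and the read-1 patterns are the *regular* patterns.

We study exact learning of patterns with membership queries [2]. Without a hint, exponentially many queries may be needed just to find a string of the target language. Marron and Ko [3] and Marron [4] therefore gave the learner initial positive examples. For patterns with a bounded number of variables, they studied conditions on these examples under which polynomially many queries suffice. Here the learner receives a single, arbitrary positive example. We write $n$ for its length and $m$ for the length of the target pattern.

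The closest earlier work is that of Matsumoto and Shinohara [5], who learned read-$k$ patterns with $n^{k+1}+m^k$ queries. Their algorithm deletes at most $k$ symbols at a time until the example is shortest, and then locates the variables. Matsumoto, Uchida, Shoudai, Suzuki and Miyahara [6] reduced the bound to $O(n)$ for regular patterns, and raised the possibility of extending this result to repeated variables. To our knowledge, the bound of [5] has not been improved for any $k\ge2$.

We show that, for every fixed $k\ge2$, the true number of queries is $m^k$ up to logarithmic factors in $m$. In particular, it is polynomial in the size of the target alone. Our results are as follows.

1. A randomized algorithm that never errs uses $O(m^k\log n)$ expected queries and polynomial expected time (Theorem 1).
2. With no restriction on computation time, $O(m^k\log^3m)$ queries suffice deterministically, and $O(m^k\log m)$ expected queries suffice with randomization (Theorem 2).
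3. Every learner needs $\Omega(m^k)$ queries, even when $n=m$ (Theorem 3). Hence the linear bound of [6] fails as soon as one variable may occur twice.

The upper bounds rest on two facts. First, every long string has a list of $O(m^k)$ substantially shorter strings such that each read-$k$ pattern of length $m$ generating the original string generates $\Omega(m)$ entries of the list. Second, if a set of patterns shares a short positive example, then some query splits off a fraction of the set that grows with the logarithm of its size.

Several of our tools have antecedents. Cutting strings into equal pieces, with special treatment of periodic pieces, is used for common string partitions by Bulteau and Komusiewicz [8], building on Damaschke [7]. Theorem 2 belongs to the family of halving strategies analyzed by Moshkov [9] and Hegedüs [10]. Their general analysis would lose a factor of about $m$ here, which our second fact avoids. Its proof reads the positions of a string in random order, as in the satisfiability coding lemma [11].

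Among other related work, Rivest and Schapire [12] obtained a logarithmic dependence on the length of counterexamples for finite automata. Nessel and Lange [13] studied query learning of erasing patterns. Shortening a positive example by deletions is also used in learning shuffle ideals [14] and in test-case reduction [15].

Section 2 gives definitions. Sections 3 and 4 prove the upper bounds, and Sect. 5 proves the lower bound. Section 6 compares the bounds, and Sect. 7 concludes.

## 2. Preliminaries

### 2.1 Read-k Pattern and Its Language

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$ of constant symbols, and put $q=|\Sigma|$. A *pattern* is a non-empty string of constant symbols and variables. We identify patterns that differ only by a renaming of variables. A *substitution* is a homomorphism that fixes constant symbols and maps variables into $\Sigma^+$. The *language* $L(\pi)$ consists of the images of $\pi$ under all substitutions, and we say that $\pi$ *generates* these strings. The set of read-$k$ patterns is denoted by $\mathcal P_k$.

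We write $u[i]$ for the $i$-th symbol of $u$, $u[i:j]$ for $u[i]\cdots u[j]$, and $u[i:]$ for the suffix starting at $i$. Logarithms are to base 2. Let $[t]=\{1,\dots,t\}$, let $\mathcal S(t)$ be the family of non-empty subsets of $[t]$ with at most $k$ elements, and let $N(t)=|\mathcal S(t)|$. Then
$$t\le N(t)\le (t+1)^k-1,\qquad 2N(t)\le N(2t)\le 3^kN(t).\tag{1}$$
For the last inequality, map $S$ to $\{\lceil i/2\rceil\mid i\in S\}$. The standard estimate $N(t)\le(\mathrm et/k)^k$ for $t\ge k$ gives
$$N(16m)\le(44m/k)^k\qquad(k\le m).\tag{2}$$

A *layout* of $\pi$ for length $t$ assigns a positive length to each variable so that the total length of $\pi$ becomes $t$. Each position of $\pi$ then occupies an interval of $[t]$. The $j$-th *column* of a variable $x$ consists of the $j$-th elements of the intervals occupied by $x$. The columns of a layout are pairwise disjoint members of $\mathcal S(t)$.

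A string $u\in\Sigma^t$ *fits* the layout if it has the constant symbols of $\pi$ in their places and is constant on each column. Thus $u\in L(\pi)$ if and only if $u$ fits some layout.

**Example 1:** The layout of $x0y1x$ giving $x$ length 2 and $y$ length 1 has the columns $\{1,6\}$, $\{2,7\}$ and $\{4\}$. The string $1001110$ fits it.

For $S\in\mathcal S(|u|)$, let $u.del(S)$ be $u$ with the positions in $S$ deleted. Let $u.flip(S)$ be obtained by applying, at each position in $S$, a fixed permutation of $\Sigma$ without fixed points. The next proposition contains the two observations behind the algorithm of [5], with a count added to the first.

**Proposition 1:** Let $\pi\in\mathcal P_k$, $u\in L(\pi)$ and $t=|u|$.

1. At least $(t-|\pi|)/k$ sets $S\in\mathcal S(t)$ satisfy $u.del(S)\in L(\pi)$.
2. If $t=|\pi|$, then $\pi$ is determined by $u$ and the family of sets $S\in\mathcal S(t)$ with $u.flip(S)\in L(\pi)$.

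**Proof.** Take a layout that $u$ fits. Any column of a variable of length at least 2 can be deleted. These columns cover at least $t-|\pi|$ positions, which proves statement 1.

If $t=|\pi|$, the layout is unique, and $u.flip(S)$ fits it exactly when $S$ is a union of columns. The minimal such sets are the sets of occurrences of the variables. The remaining symbols of $\pi$ are read from $u$. □

### 2.2 Learning Model

The learner knows $\Sigma$ and $k$. It receives one string $w\in L(\pi_*)$, where $\pi_*\in\mathcal P_k$ is the unknown target. For any $z\in\Sigma^*$, the *membership query* $\mathbf{MQ}(z)$ tells whether $z\in L(\pi_*)$. The learner *exactly identifies* the target if it halts with a pattern whose language is $L(\pi_*)$.

Throughout, $m=|\pi_*|$, $n=|w|$ and $2\le k\le m$. The learner is not told $m$. A *Las Vegas* algorithm is a randomized algorithm whose output is always correct. Unless $k$ is said to be fixed, the constants hidden in $O(\cdot)$ depend only on $\Sigma$.

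## 3. An Efficient Query Learning Algorithm for Read-k Pattern Languages

**Theorem 1:** The Las Vegas algorithm *LearnByCutting* exactly identifies every $\pi_*\in\mathcal P_k$ from one positive example with
$$O\big(k^2(44m/k)^k\log n\big)$$
expected membership queries. Its expected running time is $(44m/k)^k\,n^{O(1)}$.

We first introduce the operation that shortens long examples. The theorem is proved at the end of the section.

### 3.1 Block Cut

Let $M$ be a positive integer, which serves as a guess for $m$. Let $u$ be a string of length $t\ge4M$, and put $b=\lfloor t/(4M)\rfloor$, so that $4M\le t/b<8M$. Divide $[t]$ from the left into *cells* of $b$ consecutive positions, the last of which may be shorter. There are at most $8M$ cells.

**Block Cut:** For $S\in\mathcal S(8M)$, the string $u.cut_M(S)$ is obtained as follows.

1. Let $f$ be the substring of length $2b$ that starts at the first position of cell $\min S$.
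2. Let $p$ be the least period of $f$. Put $d=p\lfloor b/p\rfloor$ if $p\le b$, and $d=b$ otherwise.
3. In each cell whose index is in $S$, find the last position at which an occurrence of $f$ in $u$ starts. Mark the $d$ consecutive positions starting there.
4. Delete all marked positions.

The cut is undefined if a required cell, substring or occurrence does not exist. Since $d>b/2$, every defined cut satisfies
$$|u.cut_M(S)|<\Big(1-\frac1{16M}\Big)|u|.\tag{3}$$

**Example 2:** Let $M=3$ and $u=(01)^61(01)^6\in L(x1x)$. Then $b=2$. For $S=\{1,7\}$ we have $f=0101$, $d=2$ and $u.cut_3(S)=(01)^51(01)^5$.

A cut specifies only the cells of the occurrences to be shortened. This suffices because either the cell determines the occurrence, or $f$ is periodic and the exact place of the deletion does not matter.

### 3.2 Outline of Algorithm LearnByCutting

The algorithm tries random cuts while the example is long, and random deletions afterwards. It doubles $M$ until it can certify that the example is shortest.

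**Algorithm 1** *LearnByCutting*

```
Input: a positive example w of length n
1: u := w
2: for M = 1, 2, 4, ... do
3:    repeat 3k⌈34k·N(8M)(1 + ln n)⌉ times
4:       if |u| ≥ 4M then z := u.cut_M(S) for a uniform S in 𝒮(8M)
5:       else z := u.del(S) for a uniform S in 𝒮(|u|)
6:       if z is defined and MQ(z) = yes then u := z
7:    if |u| ≤ M and MQ(u.del(S)) = no for all S in 𝒮(|u|) then
8:       ask MQ(u.flip(S)) for all S in 𝒮(|u|)
9:       output the pattern given by Proposition 1(2) and halt
```

### 3.3 Correctness of Algorithm LearnByCutting

**Lemma 1:** Let $\pi\in\mathcal P_k$, $|\pi|\le M$, $u\in L(\pi)$ and $|u|\ge4M$. For at least $M/k$ sets $S\in\mathcal S(8M)$, the string $u.cut_M(S)$ is defined and belongs to $L(\pi)$.

**Proof.** Fix a substitution $\theta$ with $\theta(\pi)=u$. Call an index $c$ *good* if cells $c$ and $c+1$ both have size $b$ and both lie in the interval of the first occurrence of one variable.

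An interval of length $\ell$ contains at least $\ell/b-2$ cells of size $b$, and so at least $\ell/b-3$ consecutive pairs of them. Hence the number of good indices is at least
$$\sum_x\max\Big\{0,\frac{|\theta(x)|}b-3\Big\}\ \ge\ \frac1k\sum_{i=1}^{|\pi|}\Big(\frac{|\theta(\pi[i])|}b-3\Big)\ =\ \frac{|u|/b-3|\pi|}k\ \ge\ \frac Mk .$$
The first inequality holds because each variable occurs at most $k$ times and constant symbols contribute negative terms.

Let $c$ be good, with variable $x$. Write $\theta(x)=\alpha f\gamma$, where $f$ occupies cells $c$ and $c+1$ in the first occurrence of $x$. Let $y_1<\dots<y_j$ be the starting positions of this copy of $f$ in the $j\le k$ occurrences of $x$. They lie in distinct cells. Let $S$ be the set of indices of these cells. Then $\min S=c$ and $u.cut_M(S)$ is defined.

In the cell of $y_i$, step 3 selects a position $y_i'$ with $y_i\le y_i'<y_i+b$. Since $d\le b$, the positions marked from $y_i'$ lie inside the copy of $f$ starting at $y_i$. There are two cases.

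1. Suppose that $p>b$. Two distinct occurrences of $f$ at distance less than $b$ would give a period less than $b$. Hence $y_i'=y_i$, and the deletion leaves $f[d+1:]$.
2. Suppose that $p\le b$. Then $d$ is a period of $f$, so deleting any $d$ consecutive symbols of $f$ leaves $f[d+1:]$.

Thus $u.cut_M(S)$ is the image of $\pi$ when $\theta(x)$ is changed to the non-empty string $\alpha f[d+1:]\gamma$. Different good indices give different sets $S$, because $\min S=c$. □

**Proof of Theorem 1.** The string $u$ is always a positive example. If the test at line 7 succeeds, then $|u|=m$ by Proposition 1(1), and the output is $\pi_*$ by Proposition 1(2).

Suppose that $M\ge m$, and put $N=N(8M)$. We bound the expected number of iterations of lines 4–6 needed to reach $|u|=m$ from any positive example of length at most $n$.

While $|u|\ge4M$, an iteration shortens $u$ with probability at least $M/(kN)$, by Lemma 1. By (3), this happens at most $16M\ln n$ times. This stage therefore takes at most $16kN\ln n$ expected iterations.

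When $|u|=m+g<4M$ with $g\ge1$, an iteration decreases $g$ with probability at least $g/(kN)$, by Proposition 1(1). This stage takes at most $\sum_{g=1}^nkN/g\le kN(1+\ln n)$ expected iterations.

By Markov's inequality, each batch of $\lceil34kN(1+\ln n)\rceil$ iterations reaches $|u|=m$ with probability at least $1/2$, whatever happened before. Hence a round with $M\ge m$ fails to halt with probability at most $8^{-k}$.

Round $M$ uses $O(k^2N(8M)\log n)$ iterations and queries. Let $M_0<2m$ be the least power of two with $M_0\ge m$. By (1), the rounds up to $M_0$ together cost $O(k^2N(8M_0)\log n)$. Round $2^jM_0$ is reached with probability at most $8^{-kj}$, and its cost bound is at most $3^{kj}$ times that of round $M_0$. Summing over $j$ and applying (2) gives the query bound. Each iteration or query takes expected time polynomial in $n$ and $\log M$, so the same summation gives the time bound. □

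## 4. Query Learning Independent of the Length of the Example

**Theorem 2:** Every $\pi_*\in\mathcal P_k$ is exactly identified from one positive example of any length

1. by the deterministic algorithm *LearnByBalancing*, with $O\big(k^6(44m/k)^k\log^3m\big)$ membership queries, and
2. by a Las Vegas algorithm, with $O\big(k^2(44m/k)^k\log m\big)$ expected membership queries.

### 4.1 Popular String and Balance

Let $V_M$ be the set of patterns in $\mathcal P_k$ that have length at most $M$ and generate $w$. There are at most $(M+q+1)^M$ patterns of length at most $M$. Hence every non-empty $V\subseteq V_M$ satisfies
$$\log|V|=O(M\log 2M).\tag{4}$$

For such a set $V$ and a string $z$ with $|z|\le n$, let $a(z)$ be the fraction of patterns in $V$ that generate $z$. We call $z$ *popular* if $a(z)>1/2$, and *unpopular* otherwise. The *balance* of $V$ is
$$\beta(V)=\max_{|z|\le n}\ \min\{a(z),1-a(z)\}.$$
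A string attaining this maximum is *most balanced*. Popular strings have $a(z)\ge1-\beta(V)$, and unpopular strings have $a(z)\le\beta(V)$.

Let $t(V)$ be the least length of a popular string. Since $w$ is popular, $1\le t(V)\le n$.

### 4.2 Outline of Algorithm LearnByBalancing

**Algorithm 2** *LearnByBalancing*

```
Input: a positive example w
1: for M = 1, 2, 4, ... do
2:    V := V_M
3:    while |V| ≥ 2 do
4:       ask MQ(z) for a most balanced string z
5:       remove from V the patterns that disagree with the answer
6:    if V = {π} then
7:       let u be π with every variable replaced by 0
8:       if MQ(u) = yes then output π and halt
```

All steps can be carried out by exhaustive search. The analysis needs lower bounds on $\beta(V)$. If $t(V)$ is large, Lemma 1 provides one.

The harder case is that $t(V)$ is small. Take $k$ fixed. Proposition 1 alone gives a balance of order $M^{-k}$, which would lead to about $M^{k+1}$ queries. We improve the balance by a factor of nearly $\log|V|$. The reason is that, when the balance is small, most patterns in $V$ have almost the same columns, and there are few such patterns.

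### 4.3 Correctness of Algorithm LearnByBalancing

**Lemma 2:** If $\emptyset\ne V\subseteq V_M$ and $t(V)\ge4M$, then $\beta(V)\ge M/(2kN(8M))$.

**Proof.** Let $u$ be a shortest popular string. More than half of the patterns generate $u$. By Lemma 1, the sum of $a(u.cut_M(S))$ over the sets $S$ for which the cut is defined is at least $M/(2k)$. Every cut is shorter than $u$ and hence unpopular. The sum is therefore at most $\beta(V)N(8M)$. □

The next lemma is the usual halving argument, applied along a prescribed order.

**Lemma 3:** Let $\emptyset\ne A\subseteq\Sigma^t$, and let $\prec$ be a linear order on $[t]$. There are a string $u\in A$, a set $I\subseteq[t]$ with $|I|\le\log_q|A|$, and symbols $c_i$ for $i\in[t]\setminus I$ with the following property. For each $i\notin I$, no string in $A$ has $c_i$ at position $i$ and agrees with $u$ at all positions $j\prec i$.

**Proof.** Choose the symbols of $u$ in the order $\prec$, and maintain the set $A'$ of strings in $A$ that agree with the choices so far. If all $q$ symbols occur at position $i$ in $A'$, put $i$ into $I$ and choose a least frequent one. This divides $|A'|$ by at least $q$. Otherwise, let $c_i$ be a symbol that does not occur there, and choose one that does. The set $A'$ never becomes empty, so $u\in A$ and $q^{|I|}\le|A|$. □

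For a family $C$ of disjoint non-empty subsets of $[t]$, let $F_\prec(C)$ be the set of $\prec$-least elements of its members. We write $\triangle$ for symmetric difference.

**Lemma 4:** Let each of $C$ and $C'$ be a family of pairwise disjoint members of $\mathcal S(t)$. Suppose that $|C\triangle C'|\ge64k^4\lambda$, where $\lambda>0$. For a uniformly random order $\prec$ on $[t]$,
$$\Pr\big[\,|F_\prec(C)\triangle F_\prec(C')|\le4\lambda\,\big]\le2^{-\lambda}.$$

**Proof.** By symmetry, assume that $|C\setminus C'|\ge32k^4\lambda$. For each $B\in C\setminus C'$, choose $i_B\in B$. Let $B'$ be the member of $C'$ containing $i_B$, or $\emptyset$ if there is none, and put $W_B=B\cup B'$. Define an event $E_B$ as follows.

- If $B'=\emptyset$, then $E_B$ says that $i_B$ is least in $W_B$.
- Otherwise, fix $j\in B\triangle B'$. Then $E_B$ says that $j$ is least and $i_B$ is second least in $W_B$.

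In both cases $\Pr[E_B]\ge1/(4k^2)$, and $E_B$ implies $i_B\in F_\prec(C)\triangle F_\prec(C')$.

If $W_{B_1}$ meets $W_{B_2}$ and $B_1\ne B_2$, then some member of $C'$ meets both $B_1$ and $B_2$. For a given $B_1$, there are at most $k(k-1)<k^2$ such sets $B_2$. We can therefore greedily select at least $32k^2\lambda$ sets $B$ whose sets $W_B$ are pairwise disjoint.

The selected events are independent, since they concern the relative orders on disjoint sets. Their elements $i_B$ are distinct. The number of these events that occur has mean $\mu\ge8\lambda$. By the Chernoff bound, this number is at most $\mu/2$ with probability at most $\exp(-\mu/8)\le2^{-\lambda}$. □

**Lemma 5:** Let $V\subseteq V_M$, $|V|\ge2$ and $t=t(V)$. Then
$$\beta(V)\ \ge\ \frac{c\,\log|V|}{k^6\,N(t)\,\log^2(t+1)},$$
where $c>0$ depends only on $\Sigma$.

**Proof.** Put $\beta=\beta(V)$, $N=N(t)$ and $\Lambda=\log(t+1)\ge1$. Let $A$ be the set of popular strings of length $t$, and fix $u_0\in A$. All layouts below are for length $t$.

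More than half of the patterns in $V$ generate $u_0$ and so have length at most $t$. Hence $\log|V|\le1+t\log(t+q+1)=O(N\Lambda)$. This proves the lemma if $\beta>1/100$. From now on, let $\beta\le1/100$.

*Step 1: a weak bound.* Consider the $2N+1$ strings $u_0$, $u_0.del(S)$ and $u_0.flip(S)$, where $S\in\mathcal S(t)$. Suppose that a pattern generates exactly the popular ones among them. It generates $u_0$ and none of the deletions, so it has length $t$ and is uniquely determined, by Proposition 1. On each of these strings, at most a fraction $\beta$ of the patterns deviates from this behavior. Hence $(2N+1)\beta\ge1-1/|V|\ge1/2$, and so $\beta N\ge1/6$.

Put $s=\lceil20\beta N\rceil$ and $g=ks$. Then $4\le s\le26\beta N$. Markov's inequality gives the following fact.

(∗) For any list of at most $N$ unpopular strings, with repetitions allowed, at most a fraction $1/20$ of $V$ generates more than $s$ entries.

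*Step 2: typical patterns.* Call $\pi\in V$ *typical* if

- (i) $\pi$ generates $u_0$,
- (ii) $t-|\pi|\le g$, and
- (iii) $\pi$ generates at least half of the strings in $A$.

Condition (i) fails for a fraction at most $\beta$. A pattern satisfying (i) but not (ii) generates $u_0.del(S)$ for more than $s$ sets $S$, by Proposition 1(1). By (∗), such patterns form a fraction at most $1/20$. On average, a pattern misses a fraction at most $\beta$ of $A$, so (iii) fails for a fraction at most $2\beta$. Thus at least a fraction $1-3\beta-1/20$ of $V$ is typical.

Let $\pi$ be typical, with $r$ variables. A layout of $\pi$ is specified by a multiset of at most $g$ variables, in which the multiplicity of a variable is its length minus one. Hence $\pi$ has at most $(t+1)^g$ layouts, each with between $r$ and $r+g$ columns. At most $q^{r+g}$ strings fit any one layout. By (iii), $|A|\le2(t+1)^gq^{r+g}$, and therefore
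$$\log_q|A|\le r+3g\Lambda.\tag{5}$$

*Step 3: for every order, most patterns have nearly the same least elements.* Fix an order $\prec$ on $[t]$, and take $u$, $I$ and the symbols $c_i$ from Lemma 3. For each $S\in\mathcal S(t)$ whose $\prec$-least element $i$ is outside $I$, let $u_S$ be $u$ with $c_i$ written at all positions of $S$. By Lemma 3, $u_S\notin A$, so $u_S$ is unpopular.

Let $V_\prec$ consist of the typical patterns that generate $u$ and generate $u_S$ for at most $s$ sets $S$. By Step 2 and (∗),
$$|V_\prec|\ge(1-4\beta-1/10)|V|\ge\tfrac34|V|.$$

Let $\pi\in V_\prec$ have $r$ variables. Let $C$ be the family of columns of a layout of $\pi$ that $u$ fits, and put $F=F_\prec(C)$. Overwriting a column with a single symbol preserves membership in $L(\pi)$. Hence $\pi$ generates $u_S$ for every column $S$ whose least element is outside $I$, and so $|F\setminus I|\le s$. Moreover, $|F|\ge r$, and $|I|\le r+3g\Lambda$ by (5). It follows that
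$$|F\triangle I|=|I|-|F|+2|F\setminus I|\le3g\Lambda+2s\le5g\Lambda.$$
Consequently, any two patterns in $V_\prec$ have layouts whose column families $C$ and $C'$ satisfy
$$|F_\prec(C)\triangle F_\prec(C')|\le10g\Lambda.\tag{6}$$

*Step 4: many patterns have nearly the same columns.* Put $\lambda=3g\Lambda$ and $D=64k^4\lambda$. Call two typical patterns *close* if they have layouts whose column families satisfy $|C\triangle C'|<D$. Neither typicality nor closeness depends on $\prec$.

Fix two typical patterns that are not close, and choose $\prec$ at random. Apply Lemma 4 to each pair of their layouts. By the union bound, the probability that some pair satisfies (6) is at most
$$(t+1)^{2g}\,2^{-\lambda}=2^{-g\Lambda}\le\tfrac1{16}.$$
In particular, both patterns belong to $V_\prec$ with probability at most $1/16$.

For every order, $V_\prec\times V_\prec$ contains at least $\frac9{16}|V|^2$ pairs. Taking expectations, at least $\frac12|V|^2$ ordered pairs are close. Thus some typical pattern $\pi$ is close to at least $|V|/2$ patterns.

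*Step 5: counting.* A pattern $\pi'$ close to $\pi$ is determined by the following choices.

1. Choose the layout of $\pi$ that witnesses closeness, with column family $C$. There are at most $(t+1)^g$ choices.
2. Choose $C\triangle C'$, where $C'$ is the witnessing column family of $\pi'$. By (1), there are at most $(N+1)^D\le(t+1)^{kD}$ choices.
3. Choose the members of $C'$ that are not the first column of their variable. There are at most $g$ of them, and so at most $(t+1)^g$ choices. After their positions are deleted from $[t]$, the remaining columns are the sets of occurrences of the variables of $\pi'$. This determines $\pi'$ except for the values of its constant symbols.
4. Choose a layout of $\pi'$ that $u_0$ fits, and read the constant symbols from $u_0$. There are at most $(t+1)^g$ choices.

Therefore $|V|\le2(t+1)^{3g+kD}$, and
$$\log|V|\le1+3g\Lambda+192k^5g\Lambda^2\le196k^6s\Lambda^2\le5096\,k^6\beta N\Lambda^2 .$$
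This proves the lemma. □

**Proof of Theorem 2.** (1) Consider round $M$, and put $N=N(8M)$. Whatever its answer, a query at line 4 multiplies $|V|$ by at most $1-\beta(V)$. It therefore decreases $\log|V|$ by at least $\beta(V)$.

By Lemma 2 and (4), $O(kN\log2M)$ queries are asked while $t(V)\ge4M$. By Lemma 5, every other query at line 4 multiplies $\log|V|$ by at most
$$1-\frac{c}{k^6N\log^2 4M}.$$
The quantity $\log|V|$ never increases, is bounded by (4), and is at least 1 before each query. Hence there are $O(k^6N\log^32M)$ queries of this second kind.

If $M<m$, the string at line 7 is shorter than $m$ and is rejected. In the first round with $M\ge m$, the target stays in $V$ and is output. This round has $M<2m$. Summing over the rounds with (1) and (2) proves statement 1.

(2) We first find a short positive example deterministically. For $M=1,2,4,\dots$, start with $V=V_M$, and repeat the following while $V\ne\emptyset$.

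- If $t(V)\ge4M$, query a most balanced string.
- Otherwise, query a shortest popular string $u$. If the answer is yes, stop the whole search and return $u$.

After each query, remove the patterns that disagree with the answer.

By Lemma 2 and (4), a round has $O(kN(8M)\log2M)$ queries of the first kind. A negative answer to a query of the second kind removes more than half of $V$, so there are $O(M\log2M)$ of these. If $M\ge m$, the set $V$ never becomes empty. The search thus stops in a round with $M<2m$.

We have obtained a positive example $u$ with $|u|<8m$, using $O(kN(16m)\log m)$ queries. Running *LearnByCutting* on $u$ and applying Theorem 1 proves statement 2. □

## 5. A Lower Bound on the Number of Membership Queries

**Theorem 3:** Let $2\le k\le m$. Consider a randomized learner that identifies, with probability at least $2/3$, every read-$k$ pattern of length $m$ with at most one variable from any positive example of length $m$. For some such target and example, it asks at least $(m/(144k))^k$ expected membership queries. This holds even if the learner knows $m$ and may query strings of any length.

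A long query can belong to many pattern languages at once. We construct a family of patterns for which this happens only to a bounded extent.

### 5.1 Admissible Tuple

Suppose that $m\ge12k$, and put $h=\lfloor m/(12k)\rfloor$. The Thue–Morse sequence is a concatenation of blocks $0110$ and $1001$, and it has no non-empty substring of the form $vvv$ [16]. Let $\tau$ be its prefix of length $12h$. Any three consecutive blocks include $1001$, so each of $00$ and $01$ occurs at least $h$ times in $\tau$. Put
$$w=\tau^k\,1^{m-12kh}.$$

A tuple $\mathbf i=(i_1,\dots,i_k)$ is *admissible* if $\tau[i_1:i_1+1]=00$ and $\tau[i_j:i_j+1]=01$ for all $j\ge2$. Let $\pi_{\mathbf i}$ be obtained from $w$ by writing the variable $x$ at position $i_j$ of the $j$-th copy of $\tau$, for each $j$. This gives at least $h^k$ read-$k$ patterns of length $m$, all of which generate $w$.

### 5.2 Proof of the Lower Bound

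**Lemma 6:** Every string $z\ne w$ belongs to $L(\pi_{\mathbf i})$ for at most $2\cdot6^{k-1}$ admissible tuples $\mathbf i$.

**Proof.** Let $G$ be the set of these tuples, and assume that $|G|\ge2$. For $\mathbf i\in G$, let $v_{\mathbf i}$ be the value of $x$ that yields $z$. Its length $1+(|z|-m)/k$ does not depend on $\mathbf i$. Hence there is a single factorization $z=z_1\cdots z_k1^{m-12kh}$ such that
$$z_j=\tau[1:i_j-1]\;v_{\mathbf i}\;\tau[i_j+1:]$$
for all $\mathbf i\in G$ and all $j$. If $|v_{\mathbf i}|=1$, then $i_j$ is the only position at which $z_j$ differs from $\tau$, which contradicts $|G|\ge2$. So $|v_{\mathbf i}|\ge2$.

Given $\mathbf i\in G$, choose $\mathbf i'\in G$ and $j$ with $i_j'\ne i_j$. If $i_j<i_j'$, then $z_j$ begins with $\tau[1:i_j]$, so $v_{\mathbf i}$ begins with $0$. If $i_j>i_j'$, then $z_j$ ends with $\tau[i_j:]$, so $v_{\mathbf i}$ ends with $0$. Thus $G=G_0\cup G_1$, where $G_0$ contains the tuples whose value begins with $0$ and $G_1$ those whose value ends with $0$.

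Fix $\eta\in\{0,1\}$ with $G_\eta\neq\emptyset$. It suffices to show that $|G_\eta|\le6^{k-1}$. For $\mathbf i\in G_\eta$, write $v_{\mathbf i}=0s_{\mathbf i}$ if $\eta=0$, and $v_{\mathbf i}=s_{\mathbf i}0$ if $\eta=1$. Then $z_j$ is $\tau$ with the non-empty string $s_{\mathbf i}$ inserted after its first $i_j-\eta$ symbols.

Let $\mathbf i,\mathbf i'\in G_\eta$ and $i_j\le i_j'$. Comparing the two expressions for $z_j$ gives
$$s_{\mathbf i}f=fs_{\mathbf i'},\qquad\text{where } f=\tau[i_j-\eta+1:i_j'-\eta].\tag{7}$$
Iterating (7) shows that $f$ is a prefix of $s_{\mathbf i}s_{\mathbf i}\cdots$, and that $s_{\mathbf i'}$ is $s_{\mathbf i}$ rotated left by $i_j'-i_j$ places. By symmetry, the statement about rotation also holds when $i_j'-i_j$ is negative.

The strings $s_{\mathbf i}$ are therefore rotations of one another. Let $p$ be the common length of their primitive roots. Two rotations coincide exactly when their amounts are congruent modulo $p$, so
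$$i_j'-i_j\equiv i_1'-i_1\pmod p\qquad\text{for all } j.$$
The string $f$ is a prefix of a power of a string of length $p$, and it contains no cube. Hence $|i_j'-i_j|<3p$ for all $j$.

For each $j\ge2$, the numbers $i_j-i_1$ with $\mathbf i\in G_\eta$ are thus congruent modulo $p$, and any two differ by less than $6p$. The vector $(i_2-i_1,\dots,i_k-i_1)$ takes at most $6^{k-1}$ values.

It remains to show that this vector determines $\mathbf i\in G_\eta$. Otherwise, there are $\mathbf i,\mathbf i'\in G_\eta$ and $\delta>0$ with $i_j'=i_j+\delta$ for all $j$. The strings $f$ in (7) for $j=1$ and $j=2$ are then equal, since both are the prefix of length $\delta$ of $s_{\mathbf i}s_{\mathbf i}\cdots$. Together with $\tau[i_j]=\tau[i_j+\delta]=0$, this gives
$$\tau[i_1:i_1+\delta]=\tau[i_2:i_2+\delta].$$
The left side begins with $00$ and the right side with $01$, a contradiction. □

**Proof of Theorem 3.** Let $m\ge12k$. Run the learner on the example $w$, with the constant pattern $w$ as its target. Let $Q$ be the expected number of queries in this run.

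Fix an admissible tuple $\mathbf i$. Until a string in $L(\pi_{\mathbf i})\setminus\{w\}$ is queried, this run is identical to the run with target $\pi_{\mathbf i}$. The former outputs $w$ with probability at least $2/3$, and the latter does so with probability at most $1/3$. Hence such a string is queried with probability at least $1/3$.

Summing over $\mathbf i$ and using Lemma 6 gives $2\cdot6^{k-1}Q\ge h^k/3$. Since $h\ge m/(24k)$,
$$Q\ge(h/6)^k\ge\big(m/(144k)\big)^k .$$

If $m<12k$, the same comparison for the targets $0^m$ and $x0^{m-1}$ gives $Q\ge1/3$, which exceeds the claimed bound. □

## 6. Discussion

Table 1 compares the bounds for fixed $k\ge2$.

**Table 1** Learning a read-$k$ pattern of length $m$ from a positive example of length $n$.

| Result | Membership queries | Learner | Polynomial time |
|---|---|---|---|
| Matsumoto and Shinohara [5] | $O(n^{k+1})$ | deterministic | yes |
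| Theorem 1 | $O(m^k\log n)$ | Las Vegas | yes |
| Theorem 2(1) | $O(m^k\log^3m)$ | deterministic | no |
| Theorem 2(2) | $O(m^k\log m)$ | Las Vegas | no |
| Theorem 3 | $\Omega(m^k)$ | any | not assumed |

When $n=O(m)$, all three upper bounds improve on [5] by nearly a factor of $m$. When $n=2^m$, the earlier bound is exponential in $m$, while all three new bounds are polynomial in $m$. If $n$ is polynomial in $m$, the polynomial-time algorithm of Theorem 1 is already within a factor $O(\log m)$ of optimal. None of our algorithms queries a string longer than the given example, whereas Theorem 3 allows arbitrary queries.

The theorems also apply when $k$ grows with $m$, and so they cover all patterns once an occurrence bound is supplied. If $k\ge\log\log m$, then $k^6\log^3m=2^{O(k)}$. In that range, both the deterministic and the randomized query complexity are $(\Theta(m/k))^k$.

## 7. Conclusion

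For every fixed $k\ge2$, learning a read-$k$ pattern of length $m$ from one positive example takes $m^k$ membership queries up to logarithmic factors in $m$, regardless of the length of the example. A randomized polynomial-time learner attains the same exponent with a factor $\log n$.

Two questions remain open. The first is whether the logarithmic gap between Theorems 2 and 3 can be closed. The second concerns running time. The algorithms of Theorem 2 use exhaustive search, and we do not know whether their query bounds can be attained in polynomial time.

## References

[1] D. Angluin, "Finding patterns common to a set of strings," Journal of Computer and System Sciences, vol.21, no.1, pp.46–62, 1980.

[2] D. Angluin, "Queries and concept learning," Machine Learning, vol.2, no.4, pp.319–342, 1988.

[3] A. Marron and K. Ko, "Identification of pattern languages from examples and queries," Information and Computation, vol.74, no.2, pp.91–112, 1987.

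[4] A. Marron, "Learning pattern languages from a single initial example and from queries," Proc. COLT'88, pp.345–358, 1988.

[5] S. Matsumoto and A. Shinohara, "Learning pattern languages using queries," Proc. EuroCOLT'97, LNAI, vol.1208, pp.185–197, 1997.

[6] S. Matsumoto, T. Uchida, T. Shoudai, Y. Suzuki, and T. Miyahara, "An efficient learning algorithm for regular pattern languages using one positive example and a linear number of membership queries," IEICE Trans. Inf. & Syst., vol.E103-D, 2020. DOI: 10.1587/transinf.2019FCP0009.

[7] P. Damaschke, "Minimum common string partition parameterized," Proc. WABI 2008, 2008.

[8] L. Bulteau and C. Komusiewicz, "Minimum common string partition parameterized by partition size is fixed-parameter tractable," Proc. SODA 2014, 2014. arXiv:1305.0649.

[9] M. Yu. Moshkov, "Conditional tests," Problemy Kibernetiki, vol.40, pp.131–170, 1983 (in Russian).

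[10] T. Hegedüs, "Generalized teaching dimensions and the query complexity of learning," Proc. COLT'95, pp.108–117, 1995.

[11] R. Paturi, P. Pudlák, and F. Zane, "Satisfiability coding lemma," Proc. FOCS'97, pp.566–574, 1997.

[12] R.L. Rivest and R.E. Schapire, "Inference of finite automata using homing sequences," Information and Computation, vol.103, no.2, pp.299–347, 1993.

[13] J. Nessel and S. Lange, "Learning erasing pattern languages with queries," Theoretical Computer Science, vol.348, no.1, pp.41–57, 2005.

[14] S.M. Mousawi, P. San Pietro, and S. Zilles, "Learning shuffle ideals with membership queries and contrastive examples," arXiv:2609.32820, 2026.

[15] A. Zeller and R. Hildebrandt, "Simplifying and isolating failure-inducing input," IEEE Trans. Software Engineering, vol.28, no.2, pp.183–200, 2002.

[16] M. Lothaire, Combinatorics on Words, Chapter 2, Addison-Wesley, 1983.
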